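# A Smoothness Threshold for Exact Recovery in Partitioned Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Partitioned Gaussian process models place independent stationary fields on the regions of an unknown partition. We determine when one realization reveals the region of every sampled site. The fields have Matérn-type spectra with a common known smoothness $\nu$, the regions are regular with boundaries of Hölder smoothness $\gamma\ge1$, and $n$ sites are drawn at random in $[0,1]^d$, $d\ge2$. Without a nugget, the minimax expected number of misclassified sites is $n^{(d-1)/(\gamma+d-1)-\nu/d}$ up to logarithmic factors. Exact recovery, uniformly over the class, is then possible if and only if $\nu(\gamma+d-1)>d(d-1)$, apart from the case $d=2$, $\gamma=\nu=1$, which remains open. We also find the rate when a bounded nugget is present. In the plane, with $\gamma=1$ and no nugget, a spanning tree posterior reaches the threshold. Under the uniform spanning tree prior on a radius graph and a prior mass condition, the posterior probability of the true clustering tends to one for every $\nu>1$. For the minimum spanning tree prior, we prove this for $\nu>3/2$ under a strong penalty on the number of clusters.

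**KEYWORDS:** Exact recovery; Infill asymptotics; Locally stationary models; Minimax rate; Random spanning trees

## 1. Introduction

A common way to model a nonstationary spatial field is to divide the domain into regions and assign an independent stationary Gaussian process (GP) to each. The regions may be Voronoi cells (Kim, Mallick, and Holmes 2005), leaves of a binary tree (Gramacy and Lee 2008), or components of a cut spanning tree, as in the soft partitioned GP (SPGP) of Luo, Sang, and Mallick (2023). The fitted partition is often the main scientific output, and every local covariance estimate and prediction depends on it. It is therefore important to know whether a single realization determines the number of regions and the membership of each site, and whether the posterior finds them.

Existing theory leaves these questions open. Luo, Sang, and Mallick (2023) proved posterior contraction for the conditional density of the response, with a fixed piecewise smooth function as the truth. Their result does not concern the partition. Huang and Sang (2025) proved consistency of spanning tree partitions of a block grid, including the number of clusters, for clustered linear regression with independent errors; see also Huang, Peng, and Sang (2026) and Bhattacharyya and Sang (2026). In image analysis, a boundary of smoothness $\gamma$ across which the contrast is bounded below can be estimated with volume error $n^{-\gamma/(\gamma+d-1)}$ (Korostelev and Tsybakov 1993; Mammen and Tsybakov 1995). Bayesian and neural network methods are studied by Li and Ghosal (2017) and Kim and Ohn (2026), and a version for the stochastic heat equation by Tiepner and Trottner (2024). For GP data under infill, Keshavarz, Scott, and Nguyen (2018) showed that a mean shift of order about $n^{-\nu}$ is detectable on an interval, and they left multidimensional change sets open. We know of no result on exact recovery of a multidimensional partition when the data come from a partitioned GP.

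The difficulty is that the jump between two independent fields is itself a random field. It can vanish on the boundary, so no minimum contrast can be assumed. Our first contribution is the minimax number of misclassified sites in this situation, up to logarithmic factors, for regular regions and Matérn-type fields of known smoothness $\nu$. Without a nugget the answer has a simple interpretation. Smoothness of the boundary leaves the labels of about $n^{(d-1)/(\gamma+d-1)}$ sites undetermined. Such a site remains ambiguous only if the two fields agree there to within the kriging error $n^{-\nu/d}$. The product of these two quantities is the rate, and it tends to zero exactly when
$$\nu>\frac{d(d-1)}{\gamma+d-1}.$$
For planar regions with corners and junctions, this says that the fields are mean square differentiable.

Our second contribution shows that a Bayesian procedure reaches this planar threshold. We take the SPGP with knots at the sites and no nugget, and give it the uniform spanning tree prior. Under a prior mass condition, its posterior concentrates on the single true clustering for every $\nu>1$. The prior knows neither the number of regions nor their shapes, and the regions need not have different covariances. Inference and prediction then agree asymptotically with those of an oracle who is told the labels. We prove a more restricted result for the minimum spanning tree prior of the original SPGP.

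Section 2 sets out the model and the two procedures, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Partitioned Gaussian Process Models

### 2.1. Notations

Let $\mathcal D=[0,1]^d$ with $d\ge2$, and let $B(x,r)$ denote a closed ball. A *partition* $\pi=\{\mathcal D_1,\dots,\mathcal D_k\}$ is a family of closed sets with disjoint interiors and union $\mathcal D$. Its boundary set is $\mathcal B=\bigcup_{i\ne j}\mathcal D_i\cap\mathcal D_j$, and $\delta_\pi(x)=\min\{1,\operatorname{dist}(x,\mathcal B)\}$.

For two clusterings $z,z'$ of the sites, $L(z,z')$ is the number of sites whose labels differ, minimized over relabelings. This is a metric.

We fix $\gamma\ge1$, $\nu>0$ and $M\ge M_0(d,\gamma)$, where $M_0$ is sufficiently large. We write
$$\lambda=\log n,\qquad H=\min(\nu,1),\qquad \kappa=\frac{d-1}{\gamma+d-1}.$$
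Positive constants $c,C$ depend only on the fixed constants in the assumptions, and $n$ is always large. The $C^\gamma$ norm is the maximum of the sup norms of the derivatives up to order $\lceil\gamma\rceil-1$ and the Hölder constants, with exponent $\gamma-\lceil\gamma\rceil+1$, of the highest ones.

### 2.2. The Data Generating Process

Let $\mathcal P_\gamma$ be the class of partitions with the following properties.

- **(R1)** Each $\mathcal D_j$ contains a ball $B(o_j,1/M)$. Each $x\in\mathcal D_j$ is joined to $o_j$ by a path such that $B(v,|v-x|/M)\subset\mathcal D_j$ for every $v$ on the path.
- **(R2)** For $t\le1$, the $t$-neighborhood of $\mathcal B$ in $\mathbb R^d$ has volume at most $Mt$.
- **(R3)** Some function $F$ on $\mathbb R^d$ with $\|F\|_{C^\gamma}\le M$ vanishes on $\mathcal B$ and satisfies $|F|\ge\delta_\pi$ on $\mathcal D$.

Condition (R1) is the John condition, and we call its paths *John paths*. It bounds the number of regions. For $\gamma=1$, (R3) holds automatically with $F=\delta_\pi$. Thus any partition into finitely many Lipschitz domains belongs to $\mathcal P_1$ for large $M$, including treed and Voronoi partitions. For $\gamma>1$, (R3) makes $\mathcal B$ a $C^\gamma$ hypersurface without junctions.

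*Assumption SD.* The sites $\mathcal S=\{s_1,\dots,s_n\}$ are iid on $\mathcal D$ with a density between $1/M$ and $M$.

*Assumption T.* For some $\pi=\{\mathcal D_1,\dots,\mathcal D_{k^*}\}\in\mathcal P_\gamma$,
$$y(s)=w_j(s)+\varepsilon(s),\qquad s\in\mathcal S\cap\mathcal D_j.\tag{1}$$
The $w_j$ are centered stationary GPs, independent of each other and of $\mathcal S$, whose spectral densities satisfy
$$M^{-1}\le f_j(\omega)\,(1+|\omega|^2)^{\nu+d/2}\le M.\tag{2}$$
Given the sites and fields, the errors are independent, with $\varepsilon(s)\sim N(0,\tau_j^2)$ on $\mathcal D_j$ and $0\le\tau_j\le\tau\le1$. The bound $\tau$ may depend on $n$.

Condition (2) covers isotropic and geometrically anisotropic Matérn covariances. Almost surely no site lies on $\mathcal B$, so $\pi$ induces a clustering $z^*$ of $\mathcal S$.

### 2.3. An Estimator Based on Local Tests

A *window* is a subset of $\mathbb R^d$ defined by at most $2d$ polynomial inequalities of degree at most $\gamma+1$. Balls, cubes and single points are windows. A *trace* is a nonempty intersection of a window with $\mathcal S$.

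Let $\mathcal Q$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$. For a trace $A$, let $\|\cdot\|_A$ be the Euclidean norm on $\mathbb R^A$, and let $\mathsf H_A$ be the orthogonal projection onto the restriction of $\mathcal Q$ to $A$. For disjoint traces $A,A'$, define
$$T(A,A')^2=\min_{P\in\mathcal Q}\big\{\|\mathsf H_Ay-P\|_A^2+\|\mathsf H_{A'}y-P\|_{A'}^2\big\}.$$
This is the sum of squares in the test of Chow (1960). The pair is *flagged* if
$$T(A,A')>2\lambda\big\{\tau+|A\cup A'|^{1/2}\operatorname{diam}(A\cup A')^\nu\big\}.\tag{3}$$

A partition in $\mathcal P_\gamma$ is *admissible* if none of its regions contains a flagged pair. Let $\hat\pi$ be an admissible partition with the fewest regions, or $\{\mathcal D\}$ if there is none. Let $\hat z$ assign each site to a region of $\hat\pi$ containing it. A measurable version is specified in Section S2.2.

Choosing the simplest model that passes all local tests follows Davies and Kovac (2001) and Frick, Munk, and Sieling (2014). The estimator uses $(\gamma,\nu,M,\tau)$, but not $k^*$ or the $f_j$.

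### 2.4. Bayesian Spanning Tree Models

For the Bayesian results, $d=2$ and $\tau=0$.

*Assumption P.* The graph $\mathcal G$ joins sites at distance at most $\rho=C_0\sqrt{\log n/n}$, where $C_0$ is sufficiently large given $M$. The prior is generated as follows.

1. Draw $k$ with $\mathbb P(k=j)\propto q_n^{\,j}$ for $1\le j\le\bar k_n$, where $0<q_n\le1$, $\bar k_n\to\infty$ and $\bar k_n\le n/2$.
2. Independently draw a spanning tree of $\mathcal G$. Delete $k-1$ uniformly chosen edges to obtain a clustering $z$.
3. Give each cluster an independent centered stationary GP, with spectral density drawn independently from a prior $\Pi_f$ supported on densities satisfying (2).

The tree is either a uniform spanning tree (UST; Teixeira, Assunção, and Loschi 2019) or the minimum spanning tree for iid uniform edge weights (MST; Luo, Sang, and Mallick 2021). The MST version is the zero-mean, nugget-free SPGP with knots at the sites. We write $\Pi$ for the prior and $\Pi_n$ for the posterior.

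The prior mass near the true covariances is
$$b_n=\prod_{j=1}^{k^*}\Pi_f\big\{f:\ \sup_\omega|f(\omega)/f_j(\omega)-1|\le1/n\big\}.\tag{4}$$
We also allow the true $f_j$ to be independent draws from $\Pi_f$. In that case we set $b_n=1$, and expectations include these draws. The true partition is never random.

## 3. Theoretical Properties

### 3.1. Limits of Recovery

Define
$$R_n=n^{\kappa}\big(n^{-\nu/d}+\tau\big)+n\Big(\frac{\tau^2}{n}\Big)^{\frac{\gamma+H}{\gamma+d-1+2H}}\,\mathbb 1(\gamma>d-1).\tag{5}$$
Let $\lambda_\nu=\log n$ if $\nu=1$, and $\lambda_\nu=1$ otherwise. Below, suprema are over all processes satisfying Assumptions T and SD, and infima are over all estimators.

*Theorem 1 (Minimax number of misclassified sites).* Uniformly in $\tau\in[0,1]$,
$$cR_n/\lambda_\nu\ \le\ \inf_{\tilde z}\sup\mathbb E\,L(\tilde z,z^*)\ \le\ \sup\mathbb E\,L(\hat z,z^*)\ \le\ (\log n)^CR_n.$$
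Moreover, $\hat\pi$ has exactly $k^*$ regions with probability at least $1-e^{-c\log^2n}$.

The term $n^{\kappa-\nu/d}$ shows that the roughness of the fields acts like a nugget of standard deviation $n^{-\nu/d}$. The last term in (5) comes from stretches of boundary along which the jump is too small to detect, even after averaging the noise.

*Theorem 2 (Threshold for exact recovery).* Let $\tau=n^{-\zeta}$ with $0\le\zeta\le\infty$, where $\zeta=\infty$ means $\tau=0$.

(a) If $\min(\nu/d,\zeta)>\kappa$, then $\sup\mathbb P(\hat z\ne z^*)\to0$.

(b) If $\min(\nu/d,\zeta)<\kappa$, then $\liminf_n\inf_{\tilde z}\sup\mathbb P(\tilde z\ne z^*)>0$. The same holds when $\min(\nu/d,\zeta)=\kappa$, provided that $d\ge3$ or $\nu<1$.

The lower bounds in both theorems hold with two regions, known spectral densities and equal nuggets. Without a nugget, Theorem 2 decides every case except $(d,\gamma,\nu)=(2,1,1)$. For example, planar fields with exponential covariance ($\nu=1/2$) allow uniform exact recovery if and only if $\gamma>3$.

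### 3.2. Exact Recovery by the Posterior

In the next two theorems, Assumptions T, SD and P hold with $d=2$, $\gamma=1$ and $\tau=0$. Convergence is uniform over the true processes that meet the stated conditions.

*Theorem 3 (Uniform spanning trees).* Let $\nu>1$, and suppose that $e^{-\log^2n}\le q_n\le Kb_n$ for a constant $K$. Under the UST prior,
$$\mathbb E\,\Pi_n(z=z^*\mid y,\mathcal S)\to1.$$

By Theorem 2, no procedure has this uniform property when $\nu<1$. The condition on $q_n$ covers two main cases.

- If the true $f_j$ are drawn from $\Pi_f$, or are fixed atoms of it, any constant $q_n\in(0,1]$ is allowed. This includes a uniform prior on $k$.
- Suppose the Matérn variance, range and anisotropy parameters have a prior density bounded below on a compact box of nondegenerate values. Since $\log f$ is Lipschitz in these parameters uniformly in $\omega$, we have $b_n\ge n^{-C}$. Then $q_n=e^{-\log^2n}$ works for all true values in the box.

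*Theorem 4 (Minimum spanning trees).* Let $\nu>3/2$ and $b_n\ge e^{-\log^2n}$, and use the MST prior.

(a) If $\exp(-\sqrt n\log^3n)\le q_n\le1$, the posterior probability that some cluster of four or more sites meets two true regions tends to zero in expectation.

(b) If $q_n=\exp(-\sqrt n\log^3n)$, then $\mathbb E\,\Pi_n(z=z^*\mid y,\mathcal S)\to1$.

Conditioning a law on an event changes it, in total variation, by the probability of the complement. This gives the following consequence.

*Corollary 1 (Oracle property).* Under the conditions of Theorem 3 or Theorem 4(b), the posterior of $k$ concentrates on $k^*$. The joint posterior law of the local covariances and any predictions is within total variation distance $o_{\mathbb P}(1)$ of the same law given $z=z^*$.

Given $z^*$, the posterior of the local covariances is a product of stationary GP posteriors. Corollary 1 thus reduces its study to the stationary setting, considered for example by Li (2022).

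## 4. Conclusions and Discussion

Whether a partitioned GP reveals its clusters exactly depends on the smoothness of the fields, the smoothness of the boundary and the size of the nugget. The proofs also locate the errors: they occur near boundary points where the two adjacent fields nearly agree. This suggests letting the softness of a partition vary with the estimated jump.

Several questions remain. We have not determined the logarithmic factors in Theorem 1, or the equality case of Theorem 2 when $d=2$ and $\nu\ge1$. The upper bound for $\gamma>1$ excludes junctions. For the MST prior, we do not establish exact recovery when $1<\nu\le3/2$ or when $q_n$ is constant. Finally, we make no claim about the cost of computing $\hat\pi$ or sampling from the posterior.

## Supplementary Materials

### S1. Gaussian Estimates

Let $w$ have a spectral density $f$ satisfying (2), and let $\mathbb H^s$ be the $L^2$ Sobolev space on $\mathbb R^d$. For $\mathcal Lg=\sum_ia_ig(x_i)$, Fourier duality gives
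$$\operatorname{Var}(\mathcal Lw)\asymp\sup\{(\mathcal Lg)^2:\ \|g\|_{\mathbb H^{\nu+d/2}}\le1\}.\tag{S1}$$
The following facts are standard. The second part of (b) is a form of strong local nondeterminism (Pitt 1978).

*Lemma 1.*

(a) For each $x$ and $\ell>0$ there is a random $P_{x,\ell}\in\mathcal Q$ such that $w(v)-P_{x,\ell}(v)$ is centered Gaussian with variance at most $C\ell^{2\nu}$ for every $v\in B(x,\ell)$.

(b) For $x_i\in\mathcal D$, $\operatorname{Var}(\mathcal Lw)\ge c(\sum_ia_i)^2$. If $t\le1$ and each $x_i$ with $i\in I$ is at distance at least $t$ from all the other points, then $\operatorname{Var}(\mathcal Lw)\ge ct^{2\nu}\sum_{i\in I}a_i^2$.

(c) For $x,x'\in\mathcal D$ with $|x-x'|=t$, we have $\operatorname{Var}\{w(x')\mid w(x)\}\ge ct^{2H}$. For $t\le1/2$, $\operatorname{Var}\{w(x')-w(x)\}\le Ct^{2H}$, with an extra factor $\log(1/t)$ if $\nu=1$.

*Proof.* (a) Take the Taylor polynomial at $x$ of the part of $w$ with frequencies $|\omega|\le1/\ell$. The error has variance at most
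$$C\int\min\{1,(\ell|\omega|)^{2\lfloor\nu\rfloor+2}\}\,|\omega|^{-2\nu-d}\,d\omega=C\ell^{2\nu}.$$

(b) For the first bound, use in (S1) a fixed smooth, compactly supported function equal to one on $\mathcal D$. For the second, take a smooth $\psi$ supported in $B(0,1/3)$ with $\psi(0)=1$, and put $g=\sum_{i\in I}a_i\psi\{(\cdot-x_i)/t\}$. Then $\mathcal Lg=\sum_Ia_i^2$. The supports are disjoint, so $\|g\|_{\mathbb H^s}^2\le Ct^{d-2s}\sum_Ia_i^2$ for integer $s\ge0$. By interpolation this also holds for $s=\nu+d/2$.

(c) The conditional variance equals
$$\frac{\operatorname{Var}\{w(x')-w(x)\}\operatorname{Var}\{w(x')+w(x)\}}{4\operatorname{Var}w(x)}.$$
Frequencies $|\omega|\le d^{-1/2}$ contribute at least $ct^2$ to the first factor in the numerator and at least $c$ to the second. By (b), the first factor is also at least $ct^{2\nu}$. The upper bound follows by integrating $\min(1,t^2|\omega|^2)f(\omega)$. ∎

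Suppose that $p_1,\dots,p_m\in\mathcal D$, $m\ge2$, have mutual distances at least $t$, where $t\le1$. Let $\Delta_a$ be the difference of two distinct fields at $p_a$; the pair of fields may depend on $a$. Conditioning successively on all fields at the earlier points gives
$$\mathbb P\big(\max_a|\Delta_a|\le\theta\big)\le\min\big\{C\theta,\ C\theta^2t^{-H},\ (C\theta t^{-\nu})^m\big\}.\tag{S2}$$

### S2. Upper Bounds in Theorems 1 and 2

#### S2.1. Geometry

By (R1), each region is the closure of its interior, and its interior does not meet $\mathcal B$. Every connected subset of $\mathcal D\setminus\mathcal B$ lies in a single region.

*Lemma 2.* Let $p\in\mathcal B$, $r\le1/M$ and $m\ge1$. There are $m$ points in $\mathcal B\cap B(p,2r)$ with mutual distances at least $r/(2Mm)$, each at distance at least $r/(2M)$ from $\partial\mathcal D$.

*Proof.* Let $p\in\mathcal D_i\cap\mathcal D_j$. The John paths give points $v,v'$ at distance $r$ from $p$ with $B(v,r/M)\subset\mathcal D_i$ and $B(v',r/M)\subset\mathcal D_j$. Translate the segment $[v,v']$ in a fixed orthogonal direction by $ar/(2Mm)$, $a=1,\dots,m$. Each translate meets $\mathcal B$, and we choose one intersection point on each. By convexity, the $r/M$-neighborhood of $[v,v']$ lies in $\mathcal D$. ∎

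Let $\gamma>1$ and $p\in\mathcal B$. Along a John path from $p$ we have $|F(v)|\ge|v-p|/M$, so $|\nabla F(p)|\ge1/M$. Take orthonormal coordinates $(\xi,t)\in\mathbb R^{d-1}\times\mathbb R$ centered at $p$, with the $t$-axis along $\nabla F(p)$. By the implicit function theorem, in a cube of fixed size about $p$,
$$\{F=0\}=\{t=g(\xi)\},\qquad g(0)=0,\quad\|g\|_{C^\gamma}\le C.\tag{S3}$$
Also, $\{F=0\}\cap\mathcal D=\mathcal B$.

The next lemma provides a pair of windows that measures the jump at a boundary point.

*Lemma 3.* There is a constant $C_1$ with the following property. Let $p\in\mathcal B$, $\ell\le c$ and $B(p,C_1\ell)\subset\mathcal D$. Then there are windows $R^+\subset\mathcal D_i$ and $R^-\subset\mathcal D_j$ with $i\ne j$, and a connected set $U$ with $R^\pm\subset U\subset B(p,C_1\ell)$, such that

1. $\operatorname{vol}(R^\pm)\asymp\ell^{\gamma+d-1}$;
2. $P(p)^2+\sup_{R^\pm}P^2\le C\int_{R^\pm}P^2/\operatorname{vol}(R^\pm)$ for all $P\in\mathcal Q$;
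3. every point of $U$ is within $C\ell^\gamma$ of $\mathcal B\cap U$.

*Proof.* For $\gamma=1$, take the two balls in the proof of Lemma 2 with $r=\ell$, and $U=B(p,2\ell)$. Property 2 follows from scaling and the equivalence of norms on $\mathcal Q$.

For $\gamma>1$, let $g_0$ be the Taylor polynomial of $g$ of degree $\lceil\gamma\rceil-1$. Choose $\eta=C\ell^\gamma$ so that $|g-g_0|<\eta$ on $|\xi|_\infty\le\ell$. Over this cube, set
$$U=\{|t-g_0(\xi)|\le2\eta\},\qquad R^\pm=\{\eta\le\pm(t-g_0(\xi))\le2\eta\}.$$
The parts of $U$ above and below the graph of $g$ each lie in one region. These regions differ, because $p$ is interior to $U$ and is a limit of interior points of two regions. Properties 1 and 3 are immediate.

The map $(\xi,t)\mapsto(\xi/\ell,\{t-g_0(\xi)\}/\eta)$ has constant Jacobian and a polynomial inverse of bounded degree. It sends $R^\pm$ to fixed boxes and $p$ to the origin. Equivalence of norms on polynomials of bounded degree gives property 2. ∎

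If another partition misses a true boundary point, it misses a whole patch of boundary nearby.

*Lemma 4.* There is a constant $C_2$ with the following property. Let $\pi,\pi'\in\mathcal P_\gamma$, $p\in\mathcal B$, $r\le c$ and $\delta_{\pi'}(p)\ge(C_2r)^\gamma$. Then there is $p'\in\mathcal B\cap B(p,C_2r)$ such that $\delta_{\pi'}\ge r^\gamma$ on $\mathcal B\cap B(p',4r)$.

*Proof.* For $\gamma=1$, take $p'=p$ and $C_2=5$.

For $\gamma>1$, use (S3), and let $F'$ be the function in (R3) for $\pi'$. Put $s=K_0r$, with $K_0$ chosen below. By Lemma 2, there is a ball $V\subset B(0,3s)\subset\mathbb R^{d-1}$ of radius $cs$ above which the graph of $g$ lies in $\mathcal D$, and hence in $\mathcal B$.

Let $Q$ be the Taylor polynomial at zero of $\xi\mapsto F'(\xi,g(\xi))$, of degree $\lceil\gamma\rceil-1$. Its error on $B(0,4s)$ is at most $Cs^\gamma$, and
$$N:=\sup_{B(0,4s)}|Q|\ge|F'(p)|\ge(C_2r)^\gamma.$$
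By scaling and equivalence of norms, $|Q(\xi')|\ge cN$ for some $\xi'\in V$, and $|\nabla Q|\le CN/s$ on $B(0,4s)$. These constants do not depend on $K_0$ or $C_2$.

Choose $K_0$ so large that $|Q|\ge cN/2$ on $B(\xi',4r)$, and let $p'=(\xi',g(\xi'))$. On $\mathcal B\cap B(p',4r)$ we then have $|F'|\ge c(C_2r)^\gamma/2-C(K_0r)^\gamma$. Since $|F'|\le C\delta_{\pi'}$ and $|p'-p|\le CK_0r$, a large $C_2$ gives the result. ∎

#### S2.2. Analysis of the Estimator

**Step 1: Scales and faint points.** Associate with each $r$ the length $\ell=r\lambda^{-3-2/\nu}$ and the number $N_r=n\ell^{\gamma+d-1}$. Define $r_0$ by $N_{r_0}=\lambda^2$. The *scales* are $r_0,2r_0,4r_0,\dots,\bar r$, where $\bar r$ is the first with $N_r\ell^{2\nu}\ge1$. There are $O(\lambda)$ scales, and $\bar r\to0$.

For each scale, fix a maximal $r$-separated set $\mathcal N_r\subset\mathcal B$. For each $p\in\mathcal N_r$, fix $m=\lceil\lambda^2\rceil$ points $p_a$ from Lemma 2. At each $p_a$, fix the windows of Lemma 3 with length $\ell$, and let $\Delta_a$ be the difference at $p_a$ of the fields of their two regions. Call $p$ *faint at scale $r$* if
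$$\max_a|\Delta_a|\le\lambda^2\big(\ell^\nu+\tau N_r^{-1/2}\big).$$
This event depends only on the fields.

Apply (S2) with $t=r/(2Mm)$. If $\ell^\nu\ge\tau N_r^{-1/2}$, the third bound is at most $(C\lambda^{-\nu})^m\le e^{-\lambda^2}$. This case includes $r=\bar r$. Otherwise we use the first two bounds. With $\sigma_r=\tau(nr^{\gamma+d-1})^{-1/2}$, we obtain
$$\mathbb P(p\text{ is faint at scale }r)\le e^{-\lambda^2}+\lambda^C\min(\sigma_r,\ \sigma_r^2r^{-H}).\tag{S4}$$

**Step 2: A good event.** Put
$$u_0=3M(C_2r_0)^\gamma\le\lambda^Cn^{\kappa-1},\qquad h=\max\{u_0,(\lambda^2/n)^{1/d}\}\le\lambda^Cn^{-1/d}.$$
Fix a lattice of cubes of diameter $h/M$. Write $P^j_{x,t}$ for the polynomial of Lemma 1(a) for $w_j$. Let $\mathcal E$ be the event that the following hold.

- **(E1)** $\|\mathsf H_A\varepsilon\|_A\le\lambda\tau$ for every trace $A$.
- **(E2)** $|w_j-P^j_{x,t}|\le\lambda t^\nu$ on $(\mathcal S\cup\{x\})\cap B(x,t)$ for all $j$. Here $(x,t)$ ranges over the pairs $(p_a,C_1\ell)$ of Step 1, and over the pairs with $x\in\mathcal S$ and $t$ equal to $3h$ or to a distance between two sites.
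- **(E3)** If $R$ is a window from Step 1 or a lattice cube in $\mathcal D$, then $|R\cap\mathcal S|\le Cn\operatorname{vol}(R)$ and $\|P\|_{R\cap\mathcal S}^2\ge cn\int_RP^2$ for all $P\in\mathcal Q$.
- **(E4)** No point is faint at scale $\bar r$.

Windows form a Vapnik–Chervonenkis class, so there are at most $n^C$ traces (van der Vaart and Wellner 1996, Section 2.6). Given $\mathcal S$, Gaussian tail bounds handle (E1) and (E2), since $\mathsf H_A$ has bounded rank.

For (E3), take a basis of $\mathcal Q$ that is orthonormal for the uniform law on $R$. Its elements are bounded by $C$ on $R$, and $n\operatorname{vol}(R)\ge c\lambda^2$. Bernstein's inequality then applies to the entries of the empirical Gram matrix. Step 1 handles (E4). A union bound gives $\mathbb P(\mathcal E^c)\le e^{-c\lambda^2}$, and we work on $\mathcal E$ in Steps 2–5.

The true partition is admissible. Indeed, if $A\cup A'\subset\mathcal D_j$, take $P=P^j_{x,t}$ with $x\in A$ and $t=\operatorname{diam}(A\cup A')$. By (E1) and (E2), (3) fails.

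For measurability, restrict the search to a fixed countable family that is dense, for each number of regions, in the volume of symmetric differences, and take its first minimizer. Almost surely some member has the same number of regions and the same sites in each region as $\pi$. Thus $\hat\pi$ is admissible and has at most $k^*$ regions.

We record one more consequence of $\mathcal E$. Let $R\subset\mathcal D_i\cap B(x,t)$ be as in (E3), with $(x,t)$ as in (E2). Suppose that $P(x)^2\le C\int_RP^2/\operatorname{vol}(R)$ on $\mathcal Q$. Put $A=R\cap\mathcal S$ and $N=n\operatorname{vol}(R)$. Then, for $P\in\mathcal Q$,
$$\|\mathsf H_Ay-P\|_A\le C\lambda(\tau+\sqrt Nt^\nu)\ \Longrightarrow\ |P(x)-w_i(x)|\le C\lambda(\tau N^{-1/2}+t^\nu).\tag{S5}$$
To see this, note that $\mathsf H_Ay-P^i_{x,t}=\mathsf H_A(\varepsilon+w_i-P^i_{x,t})$ has norm at most $C\lambda(\tau+\sqrt Nt^\nu)$. Apply (E3) to $P-P^i_{x,t}$, and then (E2) at $x$.

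**Step 3: Only faint boundary can be missed.** Let $\pi'$ be admissible, $p\in\mathcal B$, and $r$ a scale. We claim that
$$\delta_{\pi'}(p)\ge(C_2r)^\gamma\ \Longrightarrow\ \text{some point of }\mathcal N_r\cap B(p,Cr)\text{ is faint at scale }r.\tag{S6}$$
Take $p'$ from Lemma 4, and a point of $\mathcal N_r$ within $r$ of $p'$. Each of its $m$ sets $U$ lies in $B(p',4r)$. Since $C\ell^\gamma<r^\gamma$, property 3 of Lemma 3 shows that $U$ avoids the boundary of $\pi'$.

So $U$ lies in one region of $\pi'$, and $(R^+\cap\mathcal S,R^-\cap\mathcal S)$ is not flagged. Apply (S5) on both sides to the polynomial attaining the minimum in $T$. This gives $|\Delta_a|\le C\lambda(\ell^\nu+\tau N_r^{-1/2})$ for every $a$, proving (S6). By (E4), it follows that
$$\delta_{\pi'}<(C_2\bar r)^\gamma\quad\text{on }\mathcal B.\tag{S7}$$

**Step 4: Matching the regions.** Let $\mathcal D'_l$ and $o'_l$ be the regions and centers of $\hat\pi$. By (S7), $B(o'_l,1/(2M))$ avoids $\mathcal B$, so it lies in a true region $\mathcal D_{\phi(l)}$.

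For $x\in\mathcal D'_l$, consider the union of the balls $B(v,|v-x|/(2M))$ along its John path to $o'_l$. This union is compact, and each of its points $p$ satisfies $\delta_{\hat\pi}(p)\ge|p-x|/(3M)$. Let $u(x)$ be the largest value of $|p-x|$ over the points of $\mathcal B$ in the union, or zero if there are none. By (S7),
$$u(x)<3M(C_2\bar r)^\gamma=o(1).$$

If $x\notin\mathcal D_{\phi(l)}$, the path first enters $\mathcal D_{\phi(l)}$ at a point of $\mathcal B$. Hence both $\operatorname{dist}(x,\mathcal D_{\phi(l)})$ and $\delta_\pi(x)$ are at most $u(x)$.

Each true center $o_j$ belongs to some $\mathcal D'_l$ and is at distance at least $1/M$ from the other true regions. It follows that $\phi$ is onto. Therefore $\hat\pi$ has exactly $k^*$ regions, and we relabel so that $\phi(l)=l$.

**Step 5: Locating the errors.** Let $x\in\mathcal D'_l\setminus\mathcal D_l$ be a site.

Suppose first that $u(x)\ge u_0$. Let $r$ be the largest scale with $3M(C_2r)^\gamma\le u(x)$. Then $r<\bar r$, so $u(x)\le Cr^\gamma$. Applying (S6) at a point attaining $u(x)$ shows that $x$ belongs to
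$$W=\bigcup_r\ \bigcup_{p\in\mathcal N_r\text{ faint}}\{v\in\mathcal D:\ |v-p|\le Cr,\ \delta_\pi(v)\le Cr^\gamma\}.$$

Suppose next that $u(x)<u_0$. Since $|x-o'_l|>1/(2M)$, there is a last point $v$ on the John path with $|v-x|=2h$. The balls along the rest of the path are at distance at least $h>u(x)$ from $x$, so they avoid $\mathcal B$. Their union is connected and contains $o'_l$. Hence $B(v,h/M)\subset\mathcal D_l\cap\mathcal D'_l$.

Let $R$ be a lattice cube containing $v$. It lies in this ball and in $B(x,3h)$, and the pair $(R\cap\mathcal S,\{x\})$ is not flagged. We have $nh^d\le\lambda^C$, and $\mathsf H_{\{x\}}$ is the identity. So (3), (S5) and (E1) give, with $j\ne l$ the true label of $x$,
$$\delta_\pi(x)\le u_0,\qquad|w_j(x)-w_l(x)|\le\lambda^C(\tau+n^{-\nu/d}).\tag{S8}$$

**Step 6: Counting the errors.** The Gaussian difference in (S8) has a bounded density. By (R2), the expected number of sites satisfying (S8) is at most $\lambda^Cn^\kappa(\tau+n^{-\nu/d})$.

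The set $W$ is independent of the sites, and each point of $\mathcal D$ is within $Cr$ of boundedly many points of $\mathcal N_r$. By (R2) and (S4),
$$\mathbb E|W\cap\mathcal S|\le ne^{-c\lambda^2}+n\lambda^C\max_{r\ge r_0}\min\Big\{\frac{\tau}{\sqrt n}\,r^{(\gamma-d+1)/2},\ \frac{\tau^2}{n}\,r^{-(d-1+H)}\Big\}.$$
If $\gamma\le d-1$, the first entry is nonincreasing in $r$. Since $r_0\ge n^{-1/(\gamma+d-1)}$, it is at most $\tau n^{\kappa-1}$.

If $\gamma>d-1$, the first entry increases and the second decreases. They meet at $r=(\tau^2/n)^{1/(\gamma+d-1+2H)}$, with common value $r^{\gamma+H}$.

The event $\mathcal E^c$ contributes at most $ne^{-c\lambda^2}$ to the risk. This proves the upper bound in Theorem 1.

For Theorem 2(a), the first term of $R_n$ is polynomially small. So is the second, because $\zeta>\kappa$ and, when $\gamma>d-1$,
$$\frac{\gamma+H}{\gamma+d-1+2H}-\frac1{1+2\kappa}=\frac{(d-1-H)(\gamma-d+1)}{(\gamma+d-1+2H)(\gamma+3d-3)}\ge0.$$
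Markov's inequality completes the proof. ∎

### S3. Lower Bounds in Theorems 1 and 2

We use Assouad's method (Tsybakov 2009, Chapter 2), revealing part of the random fields to the estimator.

**A family of partitions.** Fix a nonzero smooth $\psi\ge0$ supported in $(0,1)^{d-1}$, and let $r=r_n\to0$. Let $\xi_1,\dots,\xi_J$ be the points of $2r\mathbb Z^{d-1}\cap[0,1/2]^{d-1}$, so that $J\asymp r^{1-d}$. For $\theta\in\{0,1\}^J$, divide $\mathcal D$ along the graph of
$$g_\theta(\xi)=\tfrac12+c_0r^\gamma\sum_a\theta_a\psi\{(\xi-\xi_a)/r\}.$$
For small $c_0$, both regions are star-shaped with respect to fixed balls, which gives (R1). The graph is uniformly Lipschitz, which gives (R2). For (R3), take $F=\chi(t-g_\theta(\xi))$, where $\chi$ is smooth, compactly supported and equal to the identity on $[-1,1]$.

Fix $f_1,f_2$, set $\tau_1=\tau_2=\tau$, and let $\theta$ be uniform. The bit $\theta_a$ decides the label of a cell $E_a$, of volume $cr^{\gamma+d-1}$ and diameter at most $Cr$. Write $n_a=|E_a\cap\mathcal S|$ and $\Delta=w_1-w_2$, and let $z_\theta$ be the induced clustering.

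Given an estimator $\tilde z$, let $\hat\theta$ minimize $L(\tilde z,z_{\hat\theta})$. Except with probability $e^{-cn}$, we have $\sum_an_a\le n/2$, and then
$$2L(\tilde z,z_\theta)\ge L(z_{\hat\theta},z_\theta)=\sum_an_a\mathbb 1(\hat\theta_a\ne\theta_a).\tag{S9}$$

**The first term of $R_n$.** Take $r=n^{-1/(\gamma+d-1)}$, so that $J\asymp n^\kappa$. Call $a$ *good* if $E_a$ contains exactly one site $s_a$ and no other site lies within $n^{-1/d}$ of it. This has probability at least $cn\operatorname{vol}(E_a)(1-C/n)^{n-1}\ge c$.

Condition on $\mathcal S$. By Lemma 1(b), $w_j(\mathcal S)$ can be represented as a Gaussian vector $w'_j$ plus independent $N(0,cn^{-2\nu/d})$ variables at the good sites. For small $c$,
$$\tfrac12\operatorname{Cov}\{w_j(\mathcal S)\}\preceq\operatorname{Cov}(w'_j)\preceq\operatorname{Cov}\{w_j(\mathcal S)\}.\tag{S10}$$
Reveal $w'_1$ and $w'_2$. The pairs $(\theta_a,y(s_a))$ for good $a$ are then independent of each other and of the remaining observations. Depending on $\theta_a$, $y(s_a)$ is normal with mean $w'_1(s_a)$ or $w'_2(s_a)$, and with variance $\tilde\tau^2=\tau^2+cn^{-2\nu/d}$.

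Let $Z$ count the good $a$ with $|w'_1(s_a)-w'_2(s_a)|\le\tilde\tau$. Each of these bits is estimated wrongly with conditional probability at least $\Phi(-1/2)$, where $\Phi$ is the standard normal distribution function. By (S10), $\mathbb EZ\ge cJ\tilde\tau$. So (S9) gives the lower bound $cn^\kappa(n^{-\nu/d}+\tau)$.

**Proof of Theorem 2(b).** Suppose first that $d\ge3$ or $\nu<1$, so that $H<d-1$. By Lemma 1(c) and (S10), the values of $w'_1-w'_2$ at two good sites have joint density at most $C|s_a-s_{a'}|^{-H}$. Thus
$$\mathbb EZ^2\le CJ\tilde\tau+C\tilde\tau^2\sum_{a\ne a'}|\xi_a-\xi_{a'}|^{-H}\le C\{J\tilde\tau+(J\tilde\tau)^2\}.$$
If $\min(\nu/d,\zeta)\le\kappa$, then $J\tilde\tau\ge c$. Hence $\mathbb P(Z\ge1)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$, and (S9) gives the claim.

In the remaining case $d=2$, $\nu\ge1$ and $\zeta<\kappa$, with $r=n^{-\kappa}$. By Poissonization, a given run of $\lceil\lambda^2\rceil$ cells has no cell with $n_a=1$ with probability at most $C\sqrt n(1-c)^{\lambda^2}$. List in order the point $(0,1/2)$, the sites of the cells with $n_a=1$, and the point $(1,1/2)$.

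With probability tending to one, consecutive points are within $C\lambda^2r$ of each other. By Lemma 1(c), also with probability tending to one, their values of $\Delta$ differ by at most $\lambda^4r\le\tau$. With probability at least $c$, $\Delta$ has opposite signs at the two endpoints. Some listed site then has $|\Delta|\le\tau$. Even when both fields are revealed, its bit is estimated wrongly with probability at least $\Phi(-1/2)$.

**The second term of $R_n$.** Let $\gamma>d-1$ and $\tau>0$. Define $r$ by $\lambda_\nu nr^{\gamma+d-1+2H}=\tau^2$, and put $N=nr^{\gamma+d-1}$. It suffices to prove the lower bound $cnr^{\gamma+H}$. If $N<1$, then
$$nr^{\gamma+H}\le\tau\sqrt n\,r^{(\gamma-d+1)/2}\le\tau n^\kappa,$$
and the bound is already proved.

Let $N\ge1$, and reveal both fields. The conditional error probability for $\theta_a$ is at least $\Phi(-D_a/2)$, where
$$D_a^2=\tau^{-2}\sum_{s\in E_a\cap\mathcal S}\Delta(s)^2.$$
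Fix $x_a\in E_a$. The event $|\Delta(x_a)|\le r^H$ is independent of $\mathcal S$ and has probability at least $cr^H$. On this event, for $s\in E_a$, the conditional mean of $\Delta(s)$ given $\Delta(x_a)$ is at most $r^H$ in absolute value. The conditional variance is at most $C\lambda_\nu r^{2H}$. Hence
$$\mathbb E\{D_a^2\mid\mathcal S,\Delta(x_a)\}\le Cn_a/N.$$
By Markov's inequality, the conditional error probability is bounded below whenever $n_a\le C'N$, for any fixed $C'$.

Since $\mathbb En_a\ge cN$ and $\mathbb En_a^2\le CN^2$, we have $\mathbb E\{n_a\mathbb 1(n_a\le C'N)\}\ge cN$ for large $C'$. By (S9), the risk is at least $cJNr^H\ge cnr^{\gamma+H}$. ∎

### S4. Proofs of Theorems 3 and 4

A set of sites is *mixed* if it meets at least two true regions. A mixed edge of $\mathcal G$ is a *crossing edge*, and $E_\times$ is the set of these. A clustering is *pure* if it has no mixed cluster, and *nearly pure* if each mixed cluster has at most three sites. Clusters are always connected in $\mathcal G$.

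Let $u(z)$ be the number of crossing edges lying inside clusters of at least four sites. Thus $u(z)=0$ exactly when $z$ is nearly pure.

#### S4.1. The Graph

For large $C_0$, binomial tail bounds show that the following event $\mathcal H$ has probability tending to one. Every disk of radius $\rho/(10M)$ in $\mathcal D$ contains a site, and every disk of radius $\rho$ contains at most $C\lambda$ sites. All statements conditional on $\mathcal S$ below are made on $\mathcal H$.

The graph is then connected, its degrees are at most $C\lambda$, and each true cluster has at least $cn/\lambda$ sites. By (R2),
$$|E_\times|\le C\sqrt n\,\lambda^{3/2}.$$

Each true cluster is also connected. For a site $x\in\mathcal D_j$, follow its John path from the last point at distance $\rho/4$ from $x$. Disks of radius $\rho/(4M)$ along this part of the path lie in $\mathcal D_j$. Their sites connect $x$ to those in $B(o_j,\rho/(4M))$, which are mutually adjacent. If $|x-o_j|<\rho/4$, then $x$ is adjacent to these sites directly.

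#### S4.2. What the Data Rule Out

For four sites $A=\{x_1,\dots,x_4\}$ of diameter at most $3\rho$, define
$$\mathcal L_Ag=\rho^{-2}\det\big[\,g(x_i),\ 1,\ x_i^{\mathsf T}\,\big]_{i=1}^4=\sum_ia_ig(x_i).$$
The coefficients $a_i$ are bounded, and $\mathcal L_A$ annihilates affine functions. Put $\eta=n^{-1/2}\lambda^{-5}$. Let $\mathcal F$ be the event that

- $|y(s)-y(s')|\le\lambda\rho$ for every noncrossing edge $\{s,s'\}$, and
- $|\mathcal L_Ay|\ge\eta$ for every mixed set $A$ of four sites with diameter at most $3\rho$.

*Lemma 5.* If $\nu>1$, then $\mathbb P(\mathcal F)\to1$ under the true process.

*Proof.* The first requirement follows from Lemma 1(c) and a union bound.

For the second, let $I$ index the points of $A$ in the region of $x_1$. It is a proper nonempty subset. By Lemma 1(b) and independence of the fields,
$$\mathbb P(|\mathcal L_Ay|<\eta\mid\mathcal S)\le\min\Big\{1,\ C\eta\Big/\Big|\sum_{i\in I}a_i\Big|\Big\}.$$
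Row operations give $\sum_Ia_i=\pm\rho^{-2}\det(v,v')$. If $|I|$ is one or three, $v$ and $v'$ are two sides of a triangle formed by the points. If $I=\{1,2\}$, they are $x_1-x_2$ and $x_3-x_4$, and the other pairs are similar.

In each case, we can choose a third difference $v''$ so that $(x_1,\dots,x_4)\mapsto(x_1,v,v',v'')$ preserves volume. The point $x_1$ is within $3\rho$ of $\mathcal B$, and the three differences have length at most $3\rho$. Also,
$$\operatorname{vol}\{(v,v')\in B(0,3)^2:|\det(v,v')|\le t\}\le Ct\int_{B(0,3)}|v|^{-1}dv\le Ct.$$
Summing over $I$ and over quadruples, the expected number of violations is at most $Cn^4\rho^7\eta\log(1/\eta)\le C\lambda^{-1/2}$. ∎

Let $Q_z$ be the prior predictive law of $y$ given $z$ and $\mathcal S$. Fix $\nu'\in(1,2)$ with $\nu'\le\nu$, and put $\epsilon=(\nu'-1)/4$.

*Lemma 6.*

(a) If $z$ has $k^*+j$ clusters with $j\ge0$, then $Q_z(\mathcal F)\le n^{-0.45j}$.

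(b) If $u(z)=u\ge1$, then $Q_z(\mathcal F)\le\exp(-un^\epsilon)$ and $Q_z(\mathcal F)\le\exp(-n^{\nu'-1}\lambda^{-C})$.

*Proof.* It suffices to prove the bounds for fixed spectral densities satisfying (2).

(a) Join two clusters when a noncrossing edge connects them. Since the true clusters are connected, this graph has at most $k^*$ components. It therefore contains a forest with $j$ edges.

By Lemma 1(b), the field on each cluster is the sum of a constant $N(0,c)$ shift and an independent remainder. Condition on the remainders, and root each tree of the forest. On $\mathcal F$, each nonroot shift lies in an interval of length $2\lambda\rho$ determined by its parent's shift. The probability is at most $(C\lambda\rho)^j\le n^{-0.45j}$.

(b) Each of the $u$ edges extends to a connected mixed set of four sites within its cluster. A disk of radius $6\rho$ contains an endpoint of at most $C\lambda^2$ edges. We can thus select $m\ge\max(1,cu/\lambda^2)$ such sets $A_1,\dots,A_m$ lying in disjoint disks of radius $3\rho$, each centered at an endpoint of a crossing edge. Let $U$ be the union of the disks. By (R2), $\operatorname{vol}(U)\le C\rho$.

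On a planar disk $B$ of radius $3\rho$, the Bramble–Hilbert inequality states that
$$\inf_{P\text{ affine}}\|g-P\|_{L^\infty(B)}\le C\rho\|\nabla^2g\|_{L^2(B)}$$
(Brenner and Scott 2008, Chapter 4). Combine it with Hölder's inequality and the Sobolev embedding $\mathbb H^{\nu'-1}\subset L^{2/(2-\nu')}$ to get
$$\sum_{i=1}^m(\mathcal L_{A_i}g)^2\le C\rho^2\int_U|\nabla^2g|^2\le C\rho^2\operatorname{vol}(U)^{\nu'-1}\|g\|_{\mathbb H^{\nu+1}}^2.$$
By (S1) and independence across clusters, the covariance matrix of $(\mathcal L_{A_i}y)_{i\le m}$ has operator norm at most $V=C\rho^2\operatorname{vol}(U)^{\nu'-1}$. A Chernoff bound gives
$$Q_z(\mathcal F)\le Q_z\Big\{\sum_i(\mathcal L_{A_i}y)^2\ge m\eta^2\Big\}\le2^{m/2}\exp\{-m\eta^2/(4V)\}.$$
Since $\eta^2/V\ge n^{2\epsilon}\lambda^{-C}$, the first bound follows. Keeping only one disk gives $V\le C\rho^{2\nu'}$ and the second bound. ∎

#### S4.3. Counting Spanning Trees

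Call a spanning tree *compatible* with $z$ if its restriction to each cluster is connected, and let $t(z)$ be the number of such trees. Under the UST prior, a clustering with $k\le\bar k_n$ clusters has
$$\Pi(z)\propto q_n^k\,t(z)\Big/\binom{n-1}{k-1}.\tag{S11}$$

*Lemma 7.* Let $\mathcal Z_{j,u}$ be the set of clusterings with $k^*+j$ clusters and $u(z)=u$, and put $j_+=\max(j,0)$. Then
$$\sum_{z\in\mathcal Z_{j,u}}t(z)\le t(z^*)\,n^{3u}\,\frac{n^{1.3j_+}}{j_+!}.$$
The only nearly pure clustering with at most $k^*$ clusters is $z^*$.

*Proof.* **Step 1: A small connecting edge set.** Divide $\mathcal D$ into $\lceil n^{1/4}\rceil^2$ equal closed squares. In each square that avoids $\mathcal B$, delete the sites at distance more than $\rho$ from its sides. Let $E_\circ$ be the set of noncrossing edges between remaining sites. These sites lie within $Cn^{-1/4}$ of $\mathcal B$ or within $\rho$ of the grid lines, so $|E_\circ|\le n^{3/4}\lambda^C$.

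All neighbors of a deleted site lie in its square, so no endpoint of a crossing edge is deleted. On $\mathcal H$, the remaining sites of such a square form a connected frame. Any passage of a path through deleted sites can be rerouted along the frame. Hence $E_\circ$ connects the remaining sites of each true cluster.

**Step 2: Pure clusterings.** Let $t_i$ count the spanning trees with $k^*-1+i$ crossing edges, so that $t_0=t(z^*)$. For $i\ge1$, removing the crossing edges from such a tree leaves $k^*+i$ subtrees, each containing an endpoint of a crossing edge. By Step 1, at least $i$ edges $e\in E_\circ$ join different subtrees.

Adding such an $e$ creates a cycle that contains a crossing edge $e'$. Removing $e'$ gives a tree counted by $t_{i-1}$, which together with $(e,e')$ determines the original tree. Therefore
$$i\,t_i\le|E_\times||E_\circ|\,t_{i-1}.$$
To obtain a pure clustering with $k^*+j$ clusters, one must cut all crossing edges of the tree and $j-i$ further edges. Summing $t(z)$ over these clusterings gives at most
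$$\sum_{i=0}^jt_i\frac{n^{j-i}}{(j-i)!}\le t_0\frac{Y^j}{j!},\qquad Y=|E_\times||E_\circ|+n\le n^{5/4}\lambda^C.$$

**Step 3: Nearly pure clusterings.** Suppose that $z'$ is obtained from $z$ by merging a singleton $\{v\}$ into a neighboring cluster along an edge $e$. A tree compatible with $z$ that contains $e$ is compatible with $z'$. If it does not contain $e$, add $e$ and remove the other edge of the resulting cycle at $v$. This map has at most $\deg(v)$ preimages, so $t(z)\le C\lambda\,t(z')$.

Now let $z$ be nearly pure, with $k^*+j$ clusters of which $m$ are mixed. Split the mixed clusters into singletons, which does not decrease $t$. Then absorb these singletons, one at a time and along noncrossing edges, into the other clusters. This is possible because each true cluster is connected and has more than $3|E_\times|\ge3m$ sites.

The result is a pure clustering $z''$ with $k^*+j-m$ clusters and $t(z)\le(C\lambda)^{3m}t(z'')$. In particular $m\le j$, which proves the last assertion of the lemma.

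The clustering $z$ is determined by $z''$ and its set of mixed clusters. There are at most $C\lambda|E_\times|$ connected mixed sets of size at most three. Hence
$$\sum_{z\in\mathcal Z_{j,0}}t(z)\le t_0\sum_{m=0}^j\frac{(C\lambda^4|E_\times|)^m}{m!}\frac{Y^{j-m}}{(j-m)!}\le t_0\frac{n^{1.3j}}{j!}.$$

**Step 4: General clusterings.** Take $z\in\mathcal Z_{j,u}$ with $u\ge1$, and a compatible tree. Also cut the $i\le u$ crossing tree edges that lie inside clusters of size at least four. This gives a compatible clustering in $\mathcal Z_{j+i,0}$, from which $z$ is recovered by specifying those edges. Thus
$$\sum_{z\in\mathcal Z_{j,u}}t(z)\le t_0\sum_{i=\max(0,-j)}^{u}|E_\times|^i\frac{n^{1.3(j+i)}}{(j+i)!}\le t_0\,n^{3u}\frac{n^{1.3j_+}}{j_+!}.\qquad∎$$

#### S4.4. The Posterior

We use a standard change of measure (see Ghosal and van der Vaart 2017). Let $Q$ be the true law of $y$ given $\mathcal S$. Let $Q'$ be the predictive law given $z^*$ when the prior on spectral densities is conditioned on the sets in (4). Then $Q'\le Q_{z^*}/b_n$.

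On those sets, the covariance matrix lies between $1-1/n$ and $1+1/n$ times the true one. The Kullback–Leibler divergence is therefore $O(1/n)$, and $Q'$ is within $O(n^{-1/2})$ of $Q$ in total variation. If the $f_j$ are drawn from the prior, take $Q'=Q=Q_{z^*}$.

For any set $\mathcal A$ of clusterings, Bayes' formula gives
$$\Pi_n(\mathcal A\mid y,\mathcal S)\le\sum_{z\in\mathcal A}\frac{\Pi(z)}{\Pi(z^*)}\frac{dQ_z}{dQ_{z^*}}(y).$$
Integrating over $\mathcal F$ against $Q'$ yields
$$\mathbb E\{\Pi_n(\mathcal A\mid y,\mathcal S)\mid\mathcal S\}\le Q(\mathcal F^c)+Cn^{-1/2}+\frac1{b_n}\sum_{z\in\mathcal A}\frac{\Pi(z)}{\Pi(z^*)}Q_z(\mathcal F).\tag{S12}$$
By Lemma 5, it remains to show that the last term tends to zero uniformly on $\mathcal H$.

*Proof of Theorem 3.* For $j\ge0$ with $k^*+j\le n/2$,
$$\binom{n-1}{k^*-1}\Big/\binom{n-1}{k^*-1+j}=\prod_{i=1}^j\frac{k^*-1+i}{n-k^*+1-i}\le j!\,(2k^*/n)^j.$$
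For $j<0$, the ratio is at most $n^{k^*}$.

By (S11) and Lemmas 6(a) and 7, the nearly pure clusterings other than $z^*$ contribute to (S12) at most
$$b_n^{-1}\sum_{j\ge1}(Cq_nn^{0.3})^jn^{-0.45j}\le CKn^{-0.15}.$$

For $z\in\mathcal Z_{j,u}$ with $u\ge1$, a weighted geometric mean of the bounds in Lemma 6 gives $Q_z(\mathcal F)\le\exp(-un^\epsilon/5)\,n^{-0.36j_+}$. These clusterings contribute at most
$$\frac{(n/q_n)^{k^*}}{b_n}\sum_{u\ge1}n^{3u}e^{-un^\epsilon/5}\sum_{j>-k^*}(Cn^{-0.06})^{j_+}\le\exp(C\lambda^2-n^\epsilon/6).$$
Both contributions tend to zero. ∎

*Proof of Theorem 4.* Suppose that every crossing edge is heavier than every noncrossing edge. Kruskal's algorithm then spans each true cluster before using a crossing edge, so the MST is compatible with $z^*$. This event has probability at least $n^{-2|E_\times|}$. Therefore
$$\Pi(z^*\mid k=k^*)\ge n^{-2|E_\times|-k^*}\ge\exp(-C\sqrt n\,\lambda^{5/2}).\tag{S13}$$
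Since $\Pi(k=k^*)\ge q_n^{k^*}/n$, it follows that $\Pi(z^*)\ge\exp(-C\sqrt n\lambda^3)$.

Choose $\nu'>3/2$. By the second bound in Lemma 6(b), the clusterings with $u(z)\ge1$ contribute to (S12) at most
$$\exp\big(C\sqrt n\lambda^3-n^{\nu'-1}\lambda^{-C}\big)\to0.$$
This proves (a).

By Lemma 7, every remaining $z\ne z^*$ has more than $k^*$ clusters. Under the choice of $q_n$ in (b), (S13) bounds their contribution by
$$\frac{\Pi(k>k^*)}{b_n\Pi(z^*)}\le\frac{2q_n}{b_n}\exp(C\sqrt n\,\lambda^{5/2})\to0.\qquad∎$$
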